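# Verifying Long-Term Extrapolation Within a Short Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts of long-term treatment effects from short A/B tests often assume that recorded user metrics form a Markov chain. A leading concern is that users differ in ways the metrics miss. We show that the experiment itself can settle this concern. We assume that each user follows a time-homogeneous Markov chain of their own, with continuous and locally uniformly bounded transition densities. The distribution of these chains across users is unrestricted. If the pooled trajectories follow one chain with a positive continuous density for four periods, they follow it forever. More generally, a mixture model with positive densities that reproduces $2\ell+4$ periods is correct at every horizon, provided that its return paths of length at most $\ell$ satisfy a completeness condition. This condition concerns only the model, and the period count is sharp for every even $\ell$. The result covers stable Gaussian linear models with random coefficients and noise covariance bounded below. For finite-valued metrics, we construct confidence intervals that are valid under unrestricted heterogeneity. When such a mixture model fits, their length is $O(N^{-1/2})$ with $N$ users per arm, uniformly in the horizon.

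## 1. Introduction

Technology companies test a product change for a few weeks and then keep it for months or years. The effect that matters for the launch therefore lies beyond the end of the experiment. Estimating it remains an open challenge in practice (Sigerson et al. 2026).

Huang et al. (2023) address this challenge with longitudinal surrogates. Their surrogacy and comparability assumptions let the analyst treat recorded metrics as a time-homogeneous Markov chain in each arm. The analyst learns the transition rule during the experiment and iterates it. Those authors regard surrogacy as not directly testable, and they support it with sensitivity analyses and diagnostics. This leaves a basic question: can any finding inside the experiment guarantee the forecast outside it?

We answer this question for omitted user traits. Our *verification framework* requires the Markov property only after conditioning on an unobserved user type. The type may have any dimension, may depend on the initial metrics, and may determine the user's entire transition rule. Long-term effects are generally not identified in this class. Nevertheless, many models are *self-verifying*: every population in the class that agrees with the model for a fixed number of periods agrees with it forever.

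Our results have three parts.

1. **Identification.** Under the regularity conditions of Section 2.1, four periods verify a single chain with a positive density, and three do not. A heterogeneous model with positive densities is verified by $2\ell+4$ periods if its return paths of length at most $\ell$ resolve its types. For stable Gaussian linear models in $D$ metrics, eight periods suffice with arbitrary user intercepts. When all coefficients vary, with noise covariance bounded below, $6D+12$ periods suffice.
2. **Inference.** For models with finitely many types, and under bounds on the densities, forecast error at every horizon is at most a constant times the lack of fit. For finite-valued metrics, this gives intervals that are valid throughout the class and shrink at the parametric rate when the model fits.
3. **Changing types.** For finite-valued metrics and a single positive chain, a square-root error bound holds when the omitted variables evolve. It requires an overlap condition and a bound on their drift during the experiment.

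This paper builds on the literature on surrogates (Prentice 1989, Athey et al. 2019) and long-term treatments (Huang et al. 2023, Tran et al. 2024). Tran et al. assume an observed Markov state and report severe bias in simulations with a hidden one. Tests of the Markov property (Shi et al. 2020) can reject a model on the observed window. We study what agreement on that window implies afterward.

Our work is also related to the separation of heterogeneity from state dependence (Heckman 1981, Browning and Carro 2014). Kasahara and Shimotsu (2009), Hu and Shum (2012), and Higgins and Jochmans (2023) identify latent Markov models from short panels. They impose finiteness, rank, or injectivity conditions on the true population, and completeness conditions of this kind can be untestable (Canay et al. 2013). We impose completeness only on the analyst's model, where it can be checked by calculation. For linear dynamics with random coefficients, Lee (2025) obtains partial identification, and Tang and Yu (2026) obtain point identification using strictly exogenous covariates. We do not assume that the true dynamics are linear.

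The closest precedent is Vandermeulen and Scott (2019). For conditionally independent draws, they show that a finite mixture can be unique among finite mixtures of every order. Four draws suffice when its components are linearly independent. Davezies et al. (2021) find a related effect in logit panels with few types. Our setting adds state dependence and allows a continuum of types. The proof borrows three ideas: the exchangeability of return paths (Diaconis and Freedman 1980), flat extensions of moment sequences (Curto and Fialkow 1996), and the multiplicative-domain argument (Choi 1974).

## 2. The Verification Framework

### 2.1. Problem Setup

Users are sampled independently, and $N_w$ of them are randomized to arm $w\in\{0,1\}$, where they stay. Let $S_t(w)\in\mathbb S$ be a user's surrogates in period $t$, with $S_0$ recorded before treatment. The experiment reveals $S_0,\dots,S_{T_E}$. As in the application of Huang et al. (2023), the primary outcome is included among the surrogates, so $Y_t=f(S_t)$. Assuming finite means, the estimand is
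$$\tau_T=\mathbb E f(S_T(1))-\mathbb E f(S_T(0)).$$
We analyze one arm at a time and drop $w$. All identification statements may be read conditionally on recorded covariates.

The space $\mathbb S$ is Polish and carries a $\sigma$-finite measure $\lambda$ that charges every nonempty open set. Examples are a countable set with counting measure and $\mathbb R^D$ with Lebesgue measure.

**Assumption 1 (User-Level Surrogacy and Comparability).** Each user has an unobserved type $U$ in a standard Borel space. For every $t$, the conditional density of $S_{t+1}$ given $(U,S_0,\dots,S_t)$ is $p_U(S_t,\cdot)$.

**Assumption 2 (Regularity).** The function $p_u(y,z)$ is jointly measurable, continuous in $(y,z)$, and bounded on compact sets of $(y,z)$ uniformly in $u$.

Assumption 2 is automatic for discrete surrogates. On a continuum some regularity is needed, because a trajectory that never repeats a state could serve as its own type.

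A *population* is a joint law of $(U,S_0)$ together with densities satisfying Assumptions 1 and 2. Its chains may have zero transitions and may fail to mix. A *model* is a population, specified by the analyst, whose densities are positive everywhere. Model quantities carry the superscript $\circ$. Two populations *agree for $n$ periods* if they give the same law to $(S_0,\dots,S_n)$.

### 2.2. Conventional Diagnostics and New Challenges

The comparability and parallel trends tests of Huang et al. (2023) use the joint distributions of pairs of periods. A backtest of the mean uses even less. Such checks cannot guarantee a forecast, even with unlimited data.

**Proposition 1.** For every $n$ and every prime $M>n+1$, there is a population on $M$ states in which $S_0,\dots,S_n$ are uniform and pairwise independent, yet
$$\Pr(S_T=0)\ge 1-(n+2)/M\qquad\text{for all }T>n.$$

Every pairwise diagnostic supports the independent uniform chain, whose forecast is $1/M$. Verification must therefore use longer paths. The useful ones return to an earlier state, because they show the same user making the same decision twice.

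### 2.3. Identification Results

#### 2.3.1. Longitudinal surrogate model

We begin with the special case of a model with one type.

**Theorem 1 (Four Periods).** Suppose that Assumptions 1 and 2 hold in both arms. Suppose that $(S_0,\dots,S_4)$ in arm $w$ has the law of a time-homogeneous Markov chain whose kernel $K_w$ has a positive continuous density. Then the entire trajectory has the law of that chain. In particular, for every $T$,
$$\tau_T=\mathbb E\big[K_1^Tf(S_0)-K_0^Tf(S_0)\big].$$

This is the identification formula of Huang et al. (2023), now derived from a property of the observed distribution.

To see the idea, take discrete surrogates and users who start at $x$. Let $b=p_U(x,y)p_U(y,x)$ be a user's probability of a round trip through $y$. Two periods reveal $\mathbb E b$, and four reveal $\mathbb E b^2$. If the pooled process is Markov, then $\mathbb E b^2=(\mathbb E b)^2$, so $b$ is the same for all users. The same argument for triangles would take six periods. An identity among three open paths reduces this to four.

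#### 2.3.2. Models with heterogeneous users

When one chain does not fit, the analyst can fit a mixture.

**Definition 1 (Path Weight).** Write $p_{yz}=p_U(y,z)$. The weight of a path $\gamma=(x,s_1,\dots,s_m)$ of length $m$ is the random variable
$$[\gamma]=p_{xs_1}p_{s_1s_2}\cdots p_{s_{m-1}s_m}.$$
The path is a *loop* if it ends at $x$. The empty loop has weight $1$.

**Definition 2 (Resolution).** Let $\nu_x^\circ$ be a model's type distribution given $S_0=x$. The model is *$\ell$-resolved at $x$* if the weights of loops of length at most $\ell$ span a dense subspace of $L^2(\nu_x^\circ)$. It is *$\ell$-resolved* if this holds for almost every initial state.

A model with one type is $0$-resolved. Our main result is as follows.

**Theorem 2 (Verification).** If a population agrees with an $\ell$-resolved model for $2\ell+4$ periods, then the two agree forever. If this holds in both arms, the models give the true $\tau_T$ for every $T$.

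The true population need not be resolved, have positive densities, or share the model's functional form. Section 4 shows that the period count is sharp for every even $\ell$.

For finite-valued surrogates, we can say exactly which models are self-verifying. In this case we identify a type with its transition matrix.

**Proposition 2.** Let $|\mathbb S|=M$.

1. Every model with $k$ types is $3(k-1)$-resolved.
2. If $k\le M$, it is $2$-resolved for Lebesgue-almost every choice of the $k$ matrices.
3. Suppose that $\nu_x^\circ$ has infinite support for an initial state $x$ of positive probability. Then, for every $n$, some population agrees with the model for $n$ periods but not forever.

#### 2.3.3. Linear surrogate model

Continuous surrogates can resolve a continuum of types. Consider a Gaussian version of the linear surrogate model in which every user has their own coefficients:
$$S_{t+1}=a+AS_t+\varepsilon_{t+1},\qquad \varepsilon_{t+1}\mid(a,A,V),S_0,\dots,S_t\sim\mathcal N(0,V).\tag{1}$$
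Here $S_t\in\mathbb R^D$, the spectral radius of $A$ is below one, and $V\succeq\sigma^2I$ for a fixed $\sigma>0$. The joint law of the type $(a,A,V)$ and $S_0$ is otherwise arbitrary.

**Theorem 3 (Linear Surrogate Model).** A population that agrees with model (1) for $6D+12$ periods agrees with it forever. If $A$ and $V$ are common to all users in the model, eight periods suffice for every $D$.

Linearity and normality are requirements on the model that must fit the data. They are not assumptions about how real users behave.

## 3. Estimation and Inference

Throughout this section, $0\le f\le1$.

### 3.1. From Lack of Fit to Forecast Error

An estimated model never fits exactly. Let $\mathbb E_x$ denote expectation given $S_0=x$. We measure lack of fit by the largest difference between path densities,
$$\delta_x=\sup_{\gamma\text{ from }x,\ |\gamma|\le2\ell+4}\big|\mathbb E_x[\gamma]-\mathbb E_x^\circ[\gamma]^\circ\big|.$$

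**Theorem 4 (Stability).** Let $\lambda$ be a probability measure, and consider a population whose densities are at most $L$. Consider a model that is $\ell$-resolved at $x$ and has finitely many types, with densities in $[\kappa,L]$ for some $\kappa>0$. Then
$$\sup_{T\ge1}\big|\mathbb E_xf(S_T)-\mathbb E_x^\circ f(S_T)\big|\le C\delta_x,$$
where $C$ depends only on the model, $x$, $\ell$, $\kappa$, and $L$. For one type, $C$ is bounded by a universal polynomial in $L/\kappa$, whatever the dimension of $\mathbb S$.

The bound is linear, although a discrepancy of size $\delta_x$ can conceal heterogeneity of size $\sqrt{\delta_x}$. The first-order effects of that heterogeneity cancel across users. No mixing condition is placed on the true chains.

### 3.2. Inference and Stopping

Let $|\mathbb S|=M$. For a population $\Pi$, let $\Pi^n$ be its law of $(S_0,\dots,S_n)$ and $m_T(\Pi)$ its mean of $f(S_T)$. Let $\widehat\Pi_w^n$ be the empirical law in arm $w$, and set
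$$r_{n,w}=\frac12\sqrt{\frac{M^{n+1}}{N_w}}+\sqrt{\frac{\log(2n(n+1)/\alpha)}{2N_w}}.$$
Let $\mathcal C_w$ contain all populations whose total variation distance satisfies $\mathrm{TV}(\Pi^n,\widehat\Pi_w^n)\le r_{n,w}$ for every $1\le n\le T_E$. Define $I_T(T_E)$ as the smallest closed interval containing
$$\{m_T(\Pi_1)-m_T(\Pi_0):\Pi_w\in\mathcal C_w\}.$$
Its endpoints are linear programs over mixing distributions. The construction requires no choice of model.

**Theorem 5 (Valid and Adaptive Intervals).** Let $\mathbb S$ be finite, and let Assumption 1 hold in both arms. There is an event of probability at least $1-\alpha$ on which both statements below hold.

1. We have $\tau_T\in I_T(T_E)$ for all $T$ and all $T_E$.
2. Suppose that the true law of $(S_0,\dots,S_{2\ell+4})$ in arm $w$ is within total variation $\delta_w$ of an $\ell$-resolved model. Then, for all $T_E\ge2\ell+4$,
$$\sup_T\ \mathrm{length}\,I_T(T_E)\le C\big(\delta_0+\delta_1+N_0^{-1/2}+N_1^{-1/2}\big),$$
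where $C$ depends only on the two models, $\ell$, and $\alpha$.

Huang et al. (2023) ask how to choose $T_E$. Theorem 5 supplies a valid rule: stop when the interval is short enough. If resolved models fit exactly and the sample is large enough, this happens by period $2\ell+4$ with probability at least $1-\alpha$. The analyst need not know $\ell$.

### 3.3. Sensitivity to Omitted Surrogates

An omitted variable, such as familiarity with a feature, may change over time. Let $\mathbb S$ be finite, and replace Assumption 1 by
$$S_{t+1}\mid(U_0,\dots,U_t,S_0,\dots,S_t)\sim P_{U_t}(S_t,\cdot).$$
The process $U_t$ may respond to the treatment and to the whole history. With $\|\cdot\|$ the maximum absolute row sum, define its early drift as $\eta=\sum_{t=1}^3\mathbb E\|P_{U_t}-P_{U_0}\|$.

**Theorem 6 (Changing Types).** Suppose that $\mathrm{Law}(U_t)\le\Gamma\,\mathrm{Law}(U_0)$ for all $t$. Suppose that $(S_0,\dots,S_4)$ is within total variation $\delta$ of a chain with the same initial law and a positive matrix $K$. Then
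$$\sup_T\big|\mathbb E f(S_T)-\mathbb E K^Tf(S_0)\big|\le C_K\sqrt{\Gamma(\delta+\eta)}.$$

The overlap condition says that future hidden states are already represented among today's users. Here $\delta$ can be estimated, while $\Gamma$ and $\eta$ are sensitivity parameters.

## 4. Synthetic Examples

### 4.1. One Period Fewer Can Reverse the Sign

Fix an even $\ell=2(k-1)$. All users start in state $0$ of $\{0,1,2\}$, and $f$ is the indicator of state $1$. A treated user has transition matrix
$$P_\theta=\begin{pmatrix}1/2&1/4&1/4\\ \theta&1/2&1/2-\theta\\ 1/4&1/2&1/4\end{pmatrix}.$$
In the population, $\theta$ is uniform on $(0,1/2)$. In the model, $\theta$ follows the $k$-point Gauss quadrature rule for that distribution, which matches moments through degree $2k-1$.

The loop $(0,1,0)$ has weight $\theta/4$. Its powers of order $0,\dots,k-1$ show that the model is $\ell$-resolved. A path of length $2\ell+3=4k-1$ leaves state $1$ at most $2k-1$ times, since each exit requires an earlier entry. Its weight therefore has degree at most $2k-1$ in $\theta$. Hence the population and the model agree for $2\ell+3$ periods.

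The stationary law of $P_\theta$ is proportional to $(2+8\theta,\,5,\,4-4\theta)$, so the long-run outcome is $5/(11+4\theta)$. Its derivative of order $2k$ is positive, and Gauss quadrature strictly underestimates its mean. Let the control arm consist of independent draws, with positive probabilities and a mean outcome between the two values. The true and modeled effects then have opposite signs for all large $T$.

Thus Theorems 1 and 2 fail with one period fewer. For such $T$, any interval with coverage $1-\alpha$ under Assumption 1 contains both effects with probability at least $1-2\alpha$, at every sample size.

### 4.2. The Square Root Is Necessary When Types Change

Let $S_t\in\{0,1\}$, with $S_0=0$, $f(s)=s$, and success probability $1/2+\epsilon U_t$. Let $U_0=\dots=U_3$ be a fair sign, and let $U_t=1$ afterward. Then $\Gamma=2$ and $\eta=0$. Four-period probabilities are even polynomials in $\epsilon$, so the distance from fair coin flips is $\delta=O(\epsilon^2)$. The forecast error is $\epsilon$. The exponent of $\delta$ in Theorem 6 therefore cannot be improved.

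If instead $U_0=\dots=U_3=0$, then $\delta=\eta=0$ and the error is unchanged. The overlap condition cannot be dropped.

## 5. Conclusions and Future Research

Under user-level Markov dynamics, a short experiment can establish that omitted traits do not bias a long-term forecast. For a single positive chain this takes four periods. For an $\ell$-resolved model, $2\ell+4$ periods suffice.

The results have limits. Assumption 1 is maintained rather than verified, and Section 4.2 shows that some restriction on future change is unavoidable. Our results for a continuum of model types concern exact fit only. The constants in Theorem 5 grow with the number of states and may be large, and we give neither an efficient algorithm nor an empirical evaluation. Rates for model (1) and practical computation of the intervals are natural next steps.

## Appendix. Proofs

### A.1. Proof of Proposition 1

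Let the type $(a,b)$ be uniform on $\mathbb Z_M^2$. Put $s_t=b+ta$ and $S_0=b$. If $a\ne0$ and none of $s_0,\dots,s_n$ is zero, these states are distinct. Such a user moves from $s_t$ to $s_{t+1}$ for $t<n$, and from every other state to $0$. All remaining users move by $s\mapsto s+a$.

In both cases $S_t=b+ta$ for $t\le n$, which gives uniformity and pairwise independence. The remaining users have probability at most $(n+2)/M$. ∎

### A.2. Proofs of Theorems 1 and 2

Theorem 1 is the case $\ell=0$ of Theorem 2.

For almost every $x$, the conditional path densities of the population and the model agree almost everywhere, for each length up to $2\ell+4$. These densities are continuous by Assumption 2 and dominated convergence. Since $\lambda$ charges open sets,
$$\mathbb E_x[\gamma]=\mathbb E_x^\circ[\gamma]^\circ\quad\text{for every path from }x\text{ of length at most }2\ell+4.\tag{2}$$
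Fix such an $x$ at which the model is resolved. Let $\nu$ and $\nu^\circ$ be the two conditional type distributions. It suffices to extend (2) to all lengths.

**Step 1: An isometry.** Concatenating two loops multiplies their weights. By (2), the map $[\gamma]^\circ\mapsto[\gamma]$ on loops of length at most $\ell$ therefore preserves inner products. By resolution, it extends to a linear isometry
$$J:L^2(\nu^\circ)\to L^2(\nu),\qquad J1=1.$$
A polynomial $g$ in finitely many $p_{yz}$ defines bounded multiplication operators $g$ and $g^\circ$ on these spaces. Call $g$ *reproduced* if $J^*gJ=g^\circ$, and *rigid* if $gJ=Jg^\circ$.

Two loops of length at most $\ell$, followed by a path of length at most four, form a path covered by (2). Hence every path weight of length at most four is reproduced. We use three further facts.

- **(a)** Products of rigid polynomials are rigid. If $g$ is reproduced and $b$ is rigid, then $gb$ is reproduced, because $J^*gbJ=J^*gJb^\circ$.
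- **(b)** If $g$ and $g^2$ are reproduced, then $g$ is rigid. Indeed, expanding $\|gJ\psi-J(g^\circ\psi)\|^2$ gives zero.
- **(c)** Let $b$ be rigid with $b^\circ>0$, so that multiplication by $b^\circ$ has dense range. Then every $J\psi$, including $J1=1$, vanishes on $\{b=0\}$, and this set is null. Moreover, if $gb$ is reproduced, then $(J^*gJ-g^\circ)b^\circ=0$, so $g$ is reproduced.

**Step 2: Round trips.** Let $b_y=p_{xy}p_{yx}$. Both $b_y$ and $b_y^2$ are path weights of length at most four. By (b) and (c), $b_y$ is rigid and almost surely positive.

**Step 3: Triangles.** Fix states $y,z$, where coincidences among $x,y,z$ are allowed. Put
$$c=c_{yz}=[xyzx],\qquad c'=[xzyx],$$
$$v_0=[xzyxz],\qquad v_1=[xzyz],\qquad v_2=[xyzyz].$$
Comparing factors gives
$$v_0=p_{xz}c',\qquad v_0c=b_yb_z\,v_1,\qquad v_0c^2=b_yb_z^2\,v_2.\tag{3}$$
By (a), the polynomials $v_0$, $v_0c$, and $v_0c^2$ are reproduced. For every $\psi\in L^2(\nu^\circ)$, expanding the square yields
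$$\int v_0\big(cJ\psi-J(c^\circ\psi)\big)^2d\nu=(1-2+1)\int v_0^\circ(c^\circ\psi)^2d\nu^\circ=0.$$
Step 2 gives $p_{xz}>0$ almost surely. Hence $cJ\psi=J(c^\circ\psi)$ on $\{c'>0\}$. Exchanging $y$ and $z$ gives $c'J\psi=J(c'^\circ\psi)$ on $\{c>0\}$. With $\Omega=\{cc'>0\}$, it follows that
$$cc'J=\mathbf 1_\Omega\,J\,(cc')^\circ.$$
The polynomial $cc'=b_z[xyzyx]$ is reproduced, and $(cc')^\circ$ has dense range. Thus $J^*\mathbf 1_\Omega J=I$. Pairing this identity with the constant function gives $\nu(\Omega)=1$. Therefore $c$ is rigid.

**Step 4: All paths.** For $\gamma=(x,s_1,\dots,s_m)$,
$$[\gamma]\prod_{t=2}^m b_{s_t}=p_{xs_m}\prod_{t=1}^{m-1}c_{s_ts_{t+1}}.$$
The right side is reproduced by (a). By (c), $[\gamma]$ is reproduced. Hence
$$\mathbb E_x[\gamma]=\langle J1,[\gamma]J1\rangle=\mathbb E_x^\circ[\gamma]^\circ.\qquad∎$$

### A.3. Proof of Proposition 2

*Part 1.* Suppose that positive stochastic matrices $K$ and $K'$ have the same triangle weights at $x$. Put $r_{yz}=K'_{yz}/K_{yz}$ and $h(y)=r_{xy}$. The triangles $c_{xx}$, $c_{yx}$, and $c_{yz}$ give, in turn,
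$$r_{xx}=1,\qquad r_{yx}=1/h(y),\qquad r_{yz}=h(z)/h(y).$$
The rows of $K'$ sum to one, so $Kh=h$. Thus $h$ is constant and $K'=K$.

Any two types therefore differ in some triangle. The indicator of one type is a product of $k-1$ affine functions of triangle weights. This is a combination of loops of length at most $3(k-1)$.

*Part 2.* Take row $x$ to be uniform and vary $K_{yx}$ for $y\ne x$. The vectors $(b_y)_y$ fill an open subset of the hyperplane $\{b_x=M^{-2}\}$, so they span $\mathbb R^M$. Some $k\times k$ minor of the matrix of round-trip weights of the $k$ types is therefore a nonzero polynomial. It vanishes only on a null set, and there are finitely many $x$.

*Part 3.* The path weights of length at most $n$ span a finite-dimensional space, while $L^\infty(\nu_x^\circ)$ is infinite-dimensional. Choose $\psi\ne0$ with $|\psi|\le1$ orthogonal to all these weights. Replacing $\nu_x^\circ$ by $(1+\psi)\nu_x^\circ$ preserves the first $n$ periods. It changes the full law, because limiting transition frequencies recover a positive matrix almost surely. ∎

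### A.4. Proof of Theorem 3

Model (1) has positive, continuous, uniformly bounded densities. We show that it is $(3D+4)$-resolved.

Along a loop of fixed length, sums over departure states equal sums over arrival states. The weight is therefore a positive function of the type multiplied by
$$\exp\Big(\big\langle F,\textstyle\sum_t s_{t+1}s_t^\top\big\rangle-\tfrac12\big\langle H,\sum_t s_ts_t^\top\big\rangle+g^\top\sum_t s_t\Big),\tag{4}$$
where $F=V^{-1}A$, $H=V^{-1}+A^\top V^{-1}A$, and $g=(I-A)^\top V^{-1}a$.

The triple $(F,H,g)$ determines the type. Indeed,
$$H-Fe^{i\omega}-F^\top e^{-i\omega}=(I-Ae^{i\omega})^*V^{-1}(I-Ae^{i\omega}).$$
Up to normalization, this is the inverse spectral density of the stationary autoregression. It determines the autocovariances, and the Yule–Walker equations give $A$ and $V$. Then $g$ gives $a$.

Next consider the loop of length $3D+4$
$$x,\ 0,0,0,\ e_1,0,0,\ e_2,0,0,\ \dots,\ e_D,0,0,\ x,$$
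where the $e_i$ are the coordinate vectors. Perturb one interior point in direction $v$. The derivative of the three sums in (4) is

- $(0,0,v)$ at the second zero;
- $(0,\,ve_i^\top+e_iv^\top,\,v)$ at $e_i$;
- $(ve_i^\top,0,v)$ at the zero following $e_i$.

These triples span $\mathbb R^{D\times D}\times\mathrm{Sym}_D\times\mathbb R^D$. By the submersion theorem, the three sums range over a set with nonempty interior.

Let $\psi\in L^2(\nu_x^\circ)$ be orthogonal to all loops of this length. Multiply $\psi\,d\nu_x^\circ$ by the positive prefactor and transfer it to the coordinates $(F,H,g)$. Its Laplace transform converges absolutely on an open set, because weights are bounded, and it vanishes there. Uniqueness of Laplace transforms gives $\psi=0$.

If $A$ and $V$ are common, the loop $(x,y,x)$ has weight $e^{g^\top y}$ times a positive function of the type and a positive function of $y$. The same argument shows that the model is $2$-resolved. Theorem 2 gives both claims. ∎

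### A.5. Proof of Theorem 4

Write $\delta=\delta_x$. Let the model have $k$ types of positive probability at $x$. By resolution, there are combinations $q_1,\dots,q_k$ of loops of length at most $\ell$ that equal the type indicators under the model. Choose $q_k=1-\sum_{j<k}q_j$, so that they sum to one identically.

Fix $j$, and let $K$ be the kernel of type $j$, with density $p_j^\circ$. Define
$$\widetilde{\mathbb E}\,W=\mathbb E_x(q_j^2W),\qquad r_{yz}=p_{yz}/p_j^\circ(y,z)\in[0,\Lambda],\qquad\Lambda=L/\kappa.$$
In this subsection, path weights and the symbols $b_y,c,c',v_i$ are formed from $r$ instead of $p$. The identities (3) remain valid. All implied constants are uniform in $y,z,T$ and in the population.

For a path of length at most four, $q_j^2([\gamma]-1)$ vanishes under the model. It is a combination, with bounded coefficients, of original path weights of length at most $2\ell+4$. Hence
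$$\widetilde{\mathbb E}([\gamma]-1)=O(\delta)\qquad\text{for }|\gamma|\le4.\tag{5}$$

**Lemma 1.** Uniformly in $y$ and $z$, we have $\widetilde{\mathbb E}(r_{yz}-1)^2=O(\delta)$ and $\widetilde{\mathbb E}(r_{yz}-1)=O(\delta)$.

*Proof.* Put $\rho=\sup_{y,z}\widetilde{\mathbb E}(r_{yz}-1)^2<\infty$ and $\vartheta=\delta+\sqrt{\delta\rho}$.

*Round trips.* By (5), $\widetilde{\mathbb E}(b_y-1)^2=O(\delta)$. If $B$ is a product of at most three round trips, expansion around $1$ gives $\widetilde{\mathbb E}(B-1)=O(\delta)$ and $\widetilde{\mathbb E}(B-1)^2=O(\delta)$. Also $\widetilde{\mathbb E}([\gamma]-1)^2=O(\rho)$ for $|\gamma|\le4$. By (5) and Cauchy–Schwarz,
$$\widetilde{\mathbb E}(B[\gamma]-1)=O(\vartheta).\tag{6}$$
Since $r_{xz}\ge b_z/\Lambda$, splitting on the event $\{b_z\ge1/2\}$ shows that every bounded $W\ge0$ satisfies
$$\widetilde{\mathbb E}\,W\le2\Lambda\,\widetilde{\mathbb E}(r_{xz}W)+O(\delta\|W\|_\infty).\tag{7}$$

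*Triangles.* Put
$$X=c'(c-1)^2+c(c'-1)^2,\qquad Z=(c-1)(c'-1).$$
By (3) and the identity $r_{xz}c=b_z[xyz]$,
$$r_{xz}c'(c-1)^2=b_yb_z^2v_2-2b_yb_zv_1+v_0,$$
$$r_{xz}Z=b_yb_zv_1-b_z[xyz]-v_0+[xz].$$
The coefficients on each right side sum to zero, so both expectations are $O(\vartheta)$ by (6). Symmetry and (7) give $\widetilde{\mathbb E}X=O(\vartheta)$.

We claim that $X+Z\ge0$. This is clear when $Z\ge0$. Otherwise, by symmetry, take $c=1-s$ and $c'=1+t$ with $0<s\le1$ and $t>0$. Then
$$X+Z=s^2+(1-s)t(t-s)\ge 3s^2/4.$$
It follows that $|Z|\le Z+2X$. Multiplying by $r_{xz}$ and using (7) gives $\widetilde{\mathbb E}|Z|=O(\vartheta)$. Since $(c-1)^2=c'(c-1)^2-(c-1)Z$, we obtain $\widetilde{\mathbb E}(c-1)^2=O(\vartheta)$.

*Single transitions.* Let $h(y)=r_{xy}$ and
$$\xi_{yz}=h(y)r_{yz}-h(z)=h(z)(c-1)-(b_z-1)h(y)r_{yz}.$$
Then $\widetilde{\mathbb E}\xi_{yz}^2=O(\vartheta)$. Integrating against $K(y,dz)$ gives $h(y)-Kh(y)$, because $p_{yz}$ integrates to one.

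Let $\omega=\sup_{y,y'}\big(\widetilde{\mathbb E}(h(y)-h(y'))^2\big)^{1/2}$. Since $K(y,\cdot)\ge\kappa\lambda$, Minkowski's inequality gives
$$\omega\le(1-\kappa)\omega+O(\sqrt\vartheta).$$
Moreover, $h(x)^2=b_x$ implies $|h(x)-1|\le|b_x-1|$. Hence $\widetilde{\mathbb E}(h(y)-1)^2=O(\vartheta)$. The identity
$$r_{yz}-1=\xi_{yz}+(h(z)-1)-(h(y)-1)r_{yz}$$
now gives $\rho=O(\delta+\sqrt{\delta\rho})$, and so $\rho=O(\delta)$.

The second assertion follows from (5) and
$$r_{yz}-1=[xyz]-[xy]-(r_{xy}-1)(r_{yz}-1).\qquad∎$$

**Step 1: Expansion of the forecast.** Let $P$ be a user's kernel, and let $\Delta=P-K$ have density $d(y,z)$. With norms taken in $L^2(\lambda)$, put
$$\epsilon(y)=\|d(y,\cdot)\|_2,\qquad e=\epsilon(x)+\|\epsilon\|_2.$$
By Lemma 1 and Fubini's theorem, $\widetilde{\mathbb E}e^2=O(\delta)$.

The operator $\Delta$ annihilates constants. The kernel $K$ contracts oscillations by the factor $1-\kappa$, and $\|Kg\|_\infty\le L\|g\|_2$. Thus $\sum_{s\ge0}|\Delta K^sg(y)|\le C\epsilon(y)\|g\|_2$, with a summable bound on each term. Also $P^t\epsilon(x)\le Le$ for all $t\ge0$. The identity $P^t-K^t=\sum_{s<t}P^{t-1-s}\Delta K^s$ therefore gives, for every bounded $g$,
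$$|(P^t-K^t)g(x)|\le Ce\|g\|_2.\tag{8}$$

Let $G=P^Tf(x)$ and $G_j=K^Tf(x)$. By (8), $\widetilde{\mathbb E}(G-G_j)^2=O(\delta)$. Next apply (8) to $g=\Delta K^sf$, whose norm is at most $e(1-\kappa)^s$. This gives
$$G-G_j=\sum_{s<T}K^{T-1-s}\Delta K^sf(x)+O(e^2).$$
After a constant is subtracted from each $K^sf$, the sum is the integral of $d$ against a deterministic signed measure of total variation at most $1/\kappa$. The second assertion of Lemma 1 gives $\widetilde{\mathbb E}(G-G_j)=O(\delta)$.

**Step 2: Combining the types.** Let $Q=\sum_iq_i^2\ge1/k$. It is a fixed polynomial in finitely many ratios $r_{yz}$, and it equals one when they all equal one. By Lemma 1 and Taylor's theorem, $\widetilde{\mathbb E}(Q-1)$ and $\widetilde{\mathbb E}(Q-1)^2$ are $O(\delta)$. Now
$$\frac GQ-G_j=\big((G-G_j)-G_j(Q-1)\big)\Big(1-\frac{Q-1}{Q}\Big),$$
so $\widetilde{\mathbb E}(G/Q-G_j)=O(\delta)$. Summing over $j$ yields
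$$\mathbb E_xG=\sum_j\mathbb E_x\frac{q_j^2G}{Q}=\sum_jG_j\,\mathbb E_xq_j^2+O(\delta)=\sum_jG_j\,\nu_x^\circ(\{j\})+O(\delta).$$
This is the claimed bound. When $k=1$, we have $q_1=Q=1$, and every constant above is bounded by a polynomial in $L$ and $1/\kappa$. Both are at most $L/\kappa$. ∎

### A.6. Proof of Theorem 5

By Cauchy–Schwarz, the expected total variation distance between $\widehat\Pi_w^n$ and the truth is at most the first term of $r_{n,w}$. By McDiarmid's inequality, the distance exceeds $r_{n,w}$ with probability at most $\alpha/(2n(n+1))$. A union bound over $n$ and $w$ proves part 1.

For part 2, put $n=2\ell+4$. A resolved model on finitely many states has finitely many types, because there are finitely many loops of length at most $\ell$. With $\lambda$ uniform, every density is at most $M$, so Theorem 4 applies to every population.

Suppose that a population $\Pi$ is within total variation $\delta$ of the model over $n$ periods. Let $\mu$ and $\mu^\circ$ be their initial laws, and let $d_x$ be the total variation distance given $S_0=x$. Then $\delta_x\le M^nd_x$ and $\sum_x\min(\mu(x),\mu^\circ(x))\,d_x\le2\delta$. The unmatched initial mass is at most $\delta$. Theorem 4 therefore gives
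$$\sup_T|m_T(\Pi)-m_T(\Pi^\circ)|\le C\delta.$$
On the event from part 1, every member of $\mathcal C_w$ is within $\delta_w+2r_{n,w}$ of the model for arm $w$. Applying the last bound in both arms completes the proof. ∎

### A.7. Proof of Theorem 6

Consider a second process that starts at $S_0$ and always uses $P_{U_0}$. It satisfies Assumption 1. Couple its transitions maximally with those of $S$ for as long as the two agree. They separate within four periods with probability at most $\eta$. The second process is therefore within $\delta+\eta$ of the chain $K$ over four periods.

Apply Lemma 1 with one type at each initial state. Summing over matrix entries and averaging over $S_0$ gives
$$\mathbb E\|P_{U_0}-K\|^2\le C_K(\delta+\eta).$$
By overlap and Cauchy–Schwarz, $\mathbb E\|P_{U_t}-K\|\le\sqrt{C_K\Gamma(\delta+\eta)}$ for all $t$. Finally,
$$\mathbb E f(S_T)-\mathbb E K^Tf(S_0)=\sum_{t<T}\mathbb E\big[(P_{U_t}-K)K^{T-1-t}f(S_t)\big].$$
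Each $P_{U_t}-K$ annihilates constants, and the oscillation of $K^sf$ decays geometrically in $s$. Summing proves the theorem. ∎
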